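# Conditional Invariant Components from Unlabeled Data under Low-Rank Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain adaptation becomes tractable once we have components of the features $X$ whose distribution given the label $Y$ is the same in both domains. Such components are usually sought by matching marginal distributions. That problem is nonconvex, and its solutions are conditionally invariant only under identifiability assumptions that the data cannot confirm. We avoid both difficulties when few directions change.

Suppose that the features and the label ratios are bounded, and that $P(X|Y)$ changes arbitrarily along an unknown $r$-dimensional subspace. Suppose also that the unchanged part of $X$ is a mixture of $N$ distributions, possibly overlapping, each with variance at most $\eta^2$ in every direction. We give a polynomial-time algorithm that uses $n=\lceil N/\eta^4\rceil$ unlabeled examples and removes $O(r\log n\log(1/\eta)/\delta)$ directions in expectation. Afterwards the class conditionals of the two domains agree up to a displacement $\rho=O(\eta\sqrt{r\log n}/\delta)$, outside an expected mass $\delta$. This yields target risk bounds for Lipschitz losses with no ideal joint error term. We also prove that, in the worst case, every method with such a guarantee must remove $\Omega((r/\delta)\min\{\log N,\rho^{-2}\})$ directions.

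## 1. Introduction

Predictors are often deployed under conditions different from those of training. A scanner is replaced, a sensor drifts, or the classes occur in new proportions. Unsupervised domain adaptation asks how to respond when labels are available only in the old (source) domain and not in the new (target) domain.

Invariant component (IC) methods look for a representation with the same marginal distribution in both domains (Pan et al., 2011; Baktashmotlagh et al., 2013; Ganin et al., 2016). What prediction needs, however, is agreement of the distributions given the label. Building on Zhang et al. (2013), Gong et al. (2016) made this the goal. They sought *conditional invariant components* (CIC), that is, projections $W^\top X$ for which $P(W^\top X|Y)$ does not change. They proved that a reweighted marginal match is such a projection if a linear independence condition, $\mathbf A^{\mathbf{CIC}}$, holds at the matching $W$.

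Two difficulties remain. The condition involves the unobserved target conditionals, and without a condition of this kind a perfect marginal match can exchange the labels (Zhao et al., 2019; Johansson et al., 2019). In addition, the search for $W$ is nonconvex. Later guarantees assume clustering or accuracy in both domains (Tachet des Combes et al., 2020) or a linear structural causal model (Chen & Bühlmann, 2021). Others use several labeled sources (Kong et al., 2022; Wu et al., 2025; Ng et al., 2026) or observations known to show the same object (Heinze-Deml & Meinshausen, 2021). Bhattacharjee et al. (2024) require that every feature map passing their observable tests also align the labels.

In this paper we do not try to identify the subspace that changed. Many subspaces may explain the data equally well, and we construct a random projection that neutralizes any given one of them. The number of directions this costs is governed by the entropy of the data and does not depend on the ambient dimension. Our results are as follows.

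- For bounded features and bounded label ratios, a change of rank $r$ can be removed in polynomial time without labels, provided that the unchanged part is a mixture of $N$ low-variance distributions (Theorem 1). The output is approximately conditionally invariant. No linear independence, genericity or separation is assumed.
- For bounded Lipschitz losses, the target risk on the output is close to the reweighted source risk (Corollary 1).
- For constant label ratios and a wide range of $N$, the number of removed directions is optimal up to one logarithmic factor, and a sample size polynomial in $N$ is necessary (Theorem 3).
- For sources made of many tight clusters with randomly perturbed centers, the projection also retains the labels, even when the rank of the change is nearly linear in the dimension (Theorem 4).

To our knowledge, this is the first polynomial-time guarantee of conditional invariance from one source and one unlabeled target that needs no identifiability assumption and removes only polylogarithmically many directions per changed direction. It is informative when $r$ is smaller than the dimension by a polylogarithmic factor. For general sources the projection may lose label information, but the loss can be measured on source data.

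## 2. Conditional Invariant Components from Unlabeled Data

Let $P^{\mathcal S}$ and $P^{\mathcal T}$ be the source and target distributions of $(X,Y)$. The label takes values in $\{1,\dots,C\}$, and $X$ lies in the unit ball of $\mathbb R^D$ in both domains. Fix
$$\beta\ge\max_c P^{\mathcal T}(Y=c)/P^{\mathcal S}(Y=c),$$
and let $P^{new}(X,Y)=P^{\mathcal S}(X|Y)P^{\mathcal T}(Y)$ be the reweighted source.

All projections are orthogonal. We write $P_L$ for the projection onto $L$, and $k(\Pi)=D-\operatorname{rank}\Pi$ for the number of directions that $\Pi$ removes. Matrix norms are operator norms, and $K,K_0,K_1,\dots$ are absolute constants.

### 2.1. Approximate Conditional Invariance

We make two assumptions.

**A1 (change of rank $r$).** There is $W\in\mathbb R^{D\times(D-r)}$, with $r\ge1$ and $W^\top W=I$, such that $P^{\mathcal S}(W^\top X|Y)=P^{\mathcal T}(W^\top X|Y)$.

**A2 ($N$ components at resolution $\eta$).** Each $P^{\mathcal S}(W^\top X|Y=c)$ is a mixture of distributions with covariance at most $\eta^2I$. The total number of mixture components over all classes is at most $N$.

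A1 is the CIC model. The other $r$ coordinates may change in any way, depending on both $Y$ and $W^\top X$.

A2 measures the complexity of the source. It holds with $N=CN'$ if the source features can be covered by $N'$ balls of radius $\eta$. For data of intrinsic dimension $m$, this gives $\log N=O(\log C+m\log(1/\eta))$. A2 also allows ambient noise of size $\eta$ in *each* direction, whose norm can be far larger than $\eta$. The components may overlap arbitrarily, within and across classes.

**Definition 1.** The *conditional mismatch* of $\Pi$ at radius $\rho$ is
$$\Delta_\rho(\Pi)=\inf\ \Pr\big(\|\Pi X-\Pi X'\|>\rho\big),$$
where the infimum is over all joint laws of $(X,X',Y)$ with $(X,Y)\sim P^{new}$ and $(X',Y)\sim P^{\mathcal T}$.

The two points share their label, so $\Delta_0(\Pi)=0$ is exact conditional invariance. The mismatch depends on the target labels and in general cannot be estimated. It can nevertheless be made small.

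**Theorem 1.** *Assume A1 and A2 with $0<\eta\le1/2$. Let $0<\delta<1$ and put*
$$n=\lceil N\eta^{-4}\rceil,\qquad \rho=K\frac{\beta}{\delta}\,\eta\sqrt{r\ln n}.$$
*There is a randomized algorithm that receives $r,N,\eta,\beta,\delta$ and $n$ unlabeled examples from $\frac12(P^{\mathcal S}+P^{\mathcal T})$, runs in time polynomial in $n$ and $D$, and returns a projection $\Pi$ with*
$$\mathbb E\,\Delta_\rho(\Pi)\le\delta,\qquad \mathbb E\,k(\Pi)\le K\frac{\beta r}{\delta}\,\ln n\,\ln\frac1\eta. \tag{1}$$

The proof is in Section S2 of the Supplementary Material. The ambient dimension enters only the running time.

### 2.2. Location-Scale Changes

The transferable components of Gong et al. (2016) may also undergo a location-scale change in each class. Suppose that the locations change arbitrarily and that the scales change in at most $s$ of the components. Adding the $C$ location vectors and the $s$ rescaled axes to the changing subspace restores A1. Theorem 1 then applies with $r+C+s$ in place of $r$. We do not treat a rescaling of all components.

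### 2.3. Algorithm

The input consists of points $x_1,\dots,x_n$ in the unit ball and positive integers $T$ and $b$. Given points $y_i$ and a probability vector $w$, let $\bar y=\sum_iw_iy_i$. Let $\lambda$ and $v$ be the largest eigenvalue and a corresponding unit eigenvector of $\sum_iw_i(y_i-\bar y)(y_i-\bar y)^\top$.

**Algorithm 1.** Start from $\Pi=I$ and perform $bT$ rounds of the following steps.

1. Set $y_i=\Pi x_i$ and $w_i=1/n$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
2. Repeat $\tau$ times: compute $\bar y$ and $v$, draw a fair sign $\xi$, and update
$$w_i\leftarrow w_i\big(1+\tfrac14\xi\langle v,y_i-\bar y\rangle\big)\quad\text{for all }i. \tag{2}$$
3. Compute $\lambda$ and $v$ for the final weights. With probability $\lambda$, replace $\Pi$ by $\Pi-vv^\top$.

The weights stay positive and sum to one. We always have $\lambda\le1$, and $v$ lies in the range of $\Pi$ when $\lambda>0$. The algorithm makes at most $bT^2$ eigenvector computations. Any unit vector in the range of $\Pi$ with half the maximal variance would serve, with different constants.

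## 3. Theoretical Analysis

Theorem 1 rests on a statement about arbitrary finite point sets. Suppose that the points fall into hidden groups, within which they vary mainly along a common subspace. Algorithm 1 removes that variation without knowing the groups or the subspace.

**Theorem 2.** *Let $n\ge2$, and fix a partition of $\{1,\dots,n\}$ into groups and a subspace $U$ of dimension $r\ge1$. For $i$ in group $g$, write*
$$x_i=c_g+u_i+e_i,\qquad u_i\in U,\quad\|u_i\|\le1,$$
*and put $\sigma^2=\frac1n\sum_g\|\sum_{i\in g}e_ie_i^\top\|$. Let $f_\rho(\Pi)$ be the probability that $\|\Pi(u_i-u_j)\|>\rho$, when $i$ is uniform and $j$ is uniform in the group of $i$. The output of Algorithm 1 satisfies $\mathbb E\,k(\Pi)\le32\,b\ln n$ and, for all $\rho,\eta>0$,*
$$\mathbb E f_\rho(\Pi)\le\frac{r\ln(1+\eta^{-2})}{b}+2T(\sigma^2+\eta^2)+\frac{600\,r\ln n}{T\rho^2}. \tag{3}$$

The proof is in Section S1.

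**Remark.** Update (2) is a soft split along the leading principal direction. It uses up entropy of order $\lambda$, out of a total of $\ln n$. Up to noise, it separates members of a group at a rate of at most $\lambda$ times the overlap of $v$ with the projected subspace $\Pi U$. Distant members must eventually be separated, because the weighted variance becomes small. So if a fraction $\delta$ of the pairs is distant, a split direction sampled in proportion to its variance has overlap at least of order $\delta/\ln n$. Removing that direction reduces a regularized log-volume of $\Pi U$, which can fall by only $O(r\ln(1/\eta))$ in total.

Conditional invariance gives the following guarantees for prediction.

**Corollary 1.** *The following hold for every projection $\Pi$, and in particular for that of Theorem 1.*

*(i) If $\ell(\cdot,c)$ is $\Lambda$-Lipschitz with values in $[0,1]$ for each $c$, then*
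$$\Big|\mathbb E^{\mathcal T}\ell(\Pi X,Y)-\sum_cP^{\mathcal T}(Y=c)\,\mathbb E^{\mathcal S}[\ell(\Pi X,c)\,|\,Y=c]\Big|\le\Lambda\rho+\Delta_\rho(\Pi).$$

*(ii) Let $\phi$ take values in the probability simplex and be $\Lambda$-Lipschitz from $\ell_2$ to $\ell_1$. Let $H$ have columns $\mathbb E^{\mathcal S}[\phi(\Pi X)|Y=c]$. The vector $\alpha$ of target label proportions satisfies*
$$\|H\alpha-\mathbb E^{\mathcal T}\phi(\Pi X)\|_1\le\Lambda\rho+2\Delta_\rho(\Pi).$$

By (i), the largest class-wise source loss bounds the target loss up to $\Lambda\rho+\Delta_\rho(\Pi)$. The unobservable ideal joint error of Ben-David et al. (2010) does not appear. By (ii), the confusion matrix estimator of Lipton et al. (2018) approximately recovers $\alpha$ when $H$ is well conditioned.

We next ask how many directions have to be removed.

**Theorem 3.** *Let $0<\delta,\rho\le1/8$, $N\ge(r/\delta)^2$ and $D\ge r/(\delta\rho^2)$. Consider the binary problems with noiseless labels and $\beta=1$ that satisfy A1 and satisfy A2 with $\eta=0$. Suppose that a procedure, given $n$ labeled source and $n$ unlabeled target examples, achieves $\mathbb E\Delta_\rho(\Pi)\le\delta$ and $\mathbb Ek(\Pi)\le k$ on all of them.*

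*(a) For every $n$, we have $k\ge\dfrac{r}{K\delta}\min\{\ln N,\rho^{-2}\}$.*

*(b) If $n\le\sqrt{\delta N}/23$, then $k\ge\dfrac{r}{K\delta\rho^2}$.*

The proof is in Section S3.

**Remark.** On these problems, Theorem 1 attains radius $\rho$ with $\eta$ polynomially small in $\delta\rho/r$. If also $1/\rho\le N\le\exp(\rho^{-2})$, its bound matches (a) up to a factor $O(\log(r/\delta\rho))$.

The other term in the minimum has a simple explanation. Removing the top $k$ eigenvectors of the pooled second moment matrix leaves second moment at most $1/k$ in every direction. The coupling of Section S2 then gives $\Delta_\rho\le8\beta r/(k\rho^2)$. Part (b) says that this bound cannot be improved with few samples. With polynomially many samples in $N$, Theorem 1 replaces its polynomial dependence on $1/\rho$ by a polylogarithmic one.

Finally, we exhibit a broad family of sources on which the projection preserves the labels.

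**Theorem 4.** *Let $M\ge2$, $D\ge4\ln M$ and $0<\gamma\le1/8$. Take any $a_1,\dots,a_M$ of norm at most $1/2$, and let $z_j=a_j+\gamma g_j$ with independent $g_j\sim\mathcal N(0,I/D)$. With probability at least $1-2e^{-D/4}$, the following holds.*

*Let the source be a uniform mixture of $M$ clusters, where cluster $j$ has a single label and lies within distance $\eta$ of $z_j$. Take any target that satisfies A1 with label ratios at most $\beta$. Apply Theorem 1 with $N=M$, let $k$ be the bound on $\mathbb Ek(\Pi)$ in (1), and suppose that $\gamma>160(\rho+2\eta)$. Then the nearest neighbor rule on projected labeled source points, with at least one point per cluster, has expected target error at most*
$$\delta+\frac{2k}{D}+\frac{K\beta k\ln(1/\gamma)}{M}.$$

The proof is in Section S4. Suppose that $\beta$ and $\delta$ are fixed, that $M\ge D$, and that $M$, $1/\gamma$ and $1/\eta$ are polynomial in $D$. The bound is then at most $2\delta$ for ranks up to order $D/\log^3D$. The labels of the clusters are arbitrary, and the change may be chosen with full knowledge of the source.

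## 4. Relation to IC-type and Localization Methods

IC-type methods, including algebraic methods that match cumulants (Király et al., 2012), remove directions in which the domains visibly differ. This is not enough under A1 and A2. In the problems of Theorem 3 the two domains have the same $P(X)$, so every projection minimizes a marginal discrepancy. Algorithm 1 does not compare the domains at all. It removes directions along which the pooled data could conceal a change.

Heinze-Deml & Meinshausen (2021) suppress variation within groups that are given. Theorem 2 achieves a comparable effect with hidden groups. Ravfogel et al. (2020) also remove directions one at a time, but choose them by supervised prediction.

Update (2) is a discrete form of stochastic localization (Eldan, 2013), specifically a linear tilt in the sense of Chen & Eldan (2022). The exchange of entropy for covariance is known from Eldan (2020). Recursive splitting along principal directions was analyzed for nearest neighbor search by Abdullah et al. (2014), and log-determinant potentials are standard in online learning (Hazan et al., 2007). The new step is inequality (8) below. It forces the split directions to overlap every low-dimensional subspace along which many points are paired at a distance.

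## 5. Conclusion

Under a low-rank change and a mixture condition on the source, approximately conditionally invariant components can be computed in polynomial time from unlabeled data, even when the change is not identifiable. The price is a polylogarithmic factor in the number of discarded directions, and a logarithmic factor is unavoidable. We have not evaluated the algorithm empirically. It remains open whether the factor $\ln(1/\eta)$ in (1) is needed, and how best to use source labels to retain more predictive information.

# Supplementary Material

## S1. Proof of Theorem 2

In Steps 1–4 we condition on the projection $\Pi$ at the start of a round. We imagine that all $T$ updates are carried out, independently of $\tau$. A subscript $t$ denotes a quantity after $t$ updates.

**Step 1: entropy.** Put $a_i=\frac14\langle v,y_i-\bar y\rangle$, so that $|a_i|\le\frac12$ and $\sum_iw_ia_i^2=\lambda/16$. One update decreases the entropy $-\sum_iw_i\ln w_i$, in expectation, by
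$$\sum_iw_i\,\frac{(1+a_i)\ln(1+a_i)+(1-a_i)\ln(1-a_i)}2\ \ge\ \frac12\sum_iw_ia_i^2=\frac\lambda{32}.$$
The entropy starts at $\ln n$ and is nonnegative. Hence
$$\sum_{t<T}\mathbb E\lambda_t\le32\ln n. \tag{4}$$
A round therefore removes a direction with probability at most $32\ln n/T$, which proves $\mathbb Ek(\Pi)\le32b\ln n$.

Put $s=\sigma^2+\eta^2$. We may assume $Ts<1/2$, since otherwise the second term of (3) is at least one. We may then assume $\rho\ge3\eta$, since otherwise $T\rho^2<9/2$ and the third term exceeds one.

**Step 2: volume.** Let the columns of $B\in\mathbb R^{D\times r}$ be an orthonormal basis of $U$, and set $G=\eta^2I+B^\top\Pi B$. Since $\eta^2I\preceq G\preceq(1+\eta^2)I$, the quantity $\ln\det G$ can decrease by at most $r\ln(1+\eta^{-2})$ over the whole algorithm.

Take a singular value decomposition $\Pi B=\sum_l\kappa_lp_lq_l^\top$ and let $L=\operatorname{span}\{p_l:\kappa_l\ge\eta\}$. Then $\dim L\le r$ and
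$$\|(I-P_L)\Pi u\|\le\eta\|u\|\qquad(u\in U). \tag{5}$$
Removing a unit vector $v=\Pi v$ multiplies $\det G$ by $1-v^\top BG^{-1}B^\top v$. It therefore decreases $\ln\det G$ by at least
$$v^\top BG^{-1}B^\top v=\sum_l\frac{\kappa_l^2}{\kappa_l^2+\eta^2}\langle p_l,v\rangle^2\ge\frac12\|P_Lv\|^2.$$
The expected decrease in the round is thus at least $\Gamma/(2T)$, where
$$\Gamma=\sum_{t<T}\mathbb E\big[\lambda_t\|P_Lv_t\|^2\big].$$

**Step 3: variation within groups.** Define
$$h_{ij}=\frac{w_iw_j}{w_i+w_j},\qquad \ell_i=P_L\Pi u_i,\qquad\varepsilon_i=\Pi e_i+(I-P_L)\Pi u_i.$$
Within a group, $y_i-y_j=(\ell_i-\ell_j)+(\varepsilon_i-\varepsilon_j)$. Let
$$Q_y(z)=\sum_g\frac1{|g|}\sum_{i,j\in g}h_{ij}\langle z,y_i-y_j\rangle^2,$$
and define $Q_\ell$ and $Q_\varepsilon$ in the same way.

By Cauchy–Schwarz, $h_{ij}(\theta-\theta')^2\le w_i\theta^2+w_j\theta'^2$ for all real $\theta,\theta'$. Taking $\theta=\langle z,y_i-\bar y\rangle$ and $\theta'=\langle z,y_j-\bar y\rangle$ gives $Q_y(z)\le2\lambda\|z\|^2$.

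Next let $\sigma_g^2=|g|^{-1}\|\sum_{i\in g}e_ie_i^\top\|$. By (5),
$$|g|^{-1}\sum_{i\in g}\langle z,\varepsilon_i\rangle^2\le2(\sigma_g^2+\eta^2)\|z\|^2.$$
Since $h_{ij}\le\min(w_i,w_j)$, we also have
$$h_{ij}\langle z,\varepsilon_i-\varepsilon_j\rangle^2\le2w_j\langle z,\varepsilon_i\rangle^2+2w_i\langle z,\varepsilon_j\rangle^2.$$
Summing gives $Q_\varepsilon(z)\le\nu\|z\|^2$, where
$$\nu=8\sum_g\Big(\sum_{i\in g}w_i\Big)(\sigma_g^2+\eta^2).$$
The weights are martingales, so $\mathbb E\nu_t=8s$ for every $t$.

Because $\ell_i\in L$, these two bounds imply
$$Q_\ell(z)=Q_\ell(P_Lz)\le2Q_y(P_Lz)+2Q_\varepsilon(P_Lz)\le(4\lambda+2\nu)\|P_Lz\|^2. \tag{6}$$
Consequently
$$Q_y(v)\le2Q_\ell(v)+2Q_\varepsilon(v)\le8\lambda\|P_Lv\|^2+6\nu. \tag{7}$$

**Step 4: distant pairs.** Call an ordered pair $(i,j)$ within a group *distant* if $\|\Pi(u_i-u_j)\|>\rho$. This set of pairs is fixed during the updates. Put
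$$m=\sum_g\frac1{|g|}\sum_{\text{distant }(i,j)\text{ in }g}h_{ij},$$
so that $m_0=f_\rho(\Pi)/2$.

We first bound how fast $m$ can decrease. For one pair, let $p=w_i/(w_i+w_j)$, $q=1-p$, $\bar a=pa_i+qa_j$ and $d=a_i-a_j$. An update multiplies $h_{ij}$ by
$$\frac{(1+\xi a_i)(1+\xi a_j)}{1+\xi\bar a}=1+\xi\bar a+\xi(q-p)d-\frac{pq\,d^2}{1+\xi\bar a}.$$
The mean of this factor is $1-pq\,d^2/(1-\bar a^2)\ge1-d^2/3$. Since $d=\frac14\langle v,y_i-y_j\rangle$, the expected decrease of $m$ is at most $Q_y(v)/48$. By (7), for every $t<T$,
$$\mathbb Em_t\ge m_0-\Gamma/6-Ts.$$

We now show that $m$ does become small. By (5), a distant pair has $\|\ell_i-\ell_j\|^2\ge\rho^2-4\eta^2\ge\rho^2/2$. Summing (6) over an orthonormal basis of $L$ gives
$$m_t\le r(8\lambda_t+4\nu_t)/\rho^2.$$
By (4), some $t<T$ has $\mathbb E\lambda_t\le32\ln n/T$. For this $t$,
$$\mathbb Em_t\le\frac r{\rho^2}\Big(\frac{256\ln n}T+32s\Big)\le\frac{300\,r\ln n}{T\rho^2},$$
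where we used $Ts<1/2$ and $n\ge2$. Comparing the two bounds on $\mathbb Em_t$ yields
$$f_\rho(\Pi)\le\frac\Gamma3+2Ts+\frac{600\,r\ln n}{T\rho^2}. \tag{8}$$

**Step 5: summing over rounds.** By Step 2, the values $\mathbb E\Gamma$ of the $bT$ rounds sum to at most $2Tr\ln(1+\eta^{-2})$. Their average is at most $2r\ln(1+\eta^{-2})/b$. Removing directions never increases $f_\rho$, so its final value is at most its value at the start of any round. Averaging (8) over the rounds proves (3). ∎

## S2. Proofs of Theorem 1 and Corollary 1

If $\rho\ge2$, return $\Pi=I$. Otherwise put $\delta'=\delta/(16\beta)$. Since $\ln n\ge1$, the definition of $\rho$ gives
$$r\eta^2\le\frac{4\delta^2}{K^2\beta^2}\le\frac{64\,\delta'}{K^2}. \tag{9}$$
Run Algorithm 1 with
$$T=\Big\lfloor\frac{\delta'}{8\eta^2}\Big\rfloor,\qquad b=\Big\lceil\frac{r\ln(1+\eta^{-2})}{\delta'}\Big\rceil.$$
For large $K$, (9) ensures that $T\ge1$, and hence $T\ge\delta'/(16\eta^2)$. It also ensures that $b$, like $T$, is polynomial in $n$. The bound on $\mathbb Ek(\Pi)$ follows from Theorem 2.

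**The groups.** Let $U$ be the orthogonal complement of the columns of $W$, and write $Z=WW^\top X$ and $u=X-Z$. Let $A$ index the mixture components of A2, so that $A$ determines $Y$. In both domains, generate $A$ from its conditional law given $(Z,Y)$. By A1, the law of $Z$ given $A$ is the same in both domains, and $(A,Z,Y)$ has the same law under $P^{new}$ and $P^{\mathcal T}$.

Let $\mu=\frac12(P^{\mathcal S}+P^{\mathcal T})$. Group the sample by the value of $A$, and let $n_a$ be the size of group $a$. Set $c_a=\mathbb E[Z|A=a]$ and $e_i=Z_i-c_{A_i}$.

Given the $A_i$, the vectors $e_i$ are independent and have covariance at most $\eta^2I$. They satisfy $\|e_i\|\le2$ and $\mathbb E\|e_i\|^2\le1$, so $\mathbb E\|e_i\|^4\le4$. Bounding the deviation from the mean in Frobenius norm gives, conditionally on the $A_i$,
$$\mathbb E\Big\|\sum_{i:A_i=a}e_ie_i^\top\Big\|\le n_a\eta^2+2\sqrt{n_a}.$$
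Since $\sum_a\sqrt{n_a}\le\sqrt{Nn}$, we obtain $\mathbb E\sigma^2\le\eta^2+2\sqrt{N/n}\le3\eta^2$.

Apply Theorem 2 at radius $\rho/2$, conditionally on the sample and the $A_i$. The first two terms of (3) are each at most $\delta'$ in expectation. The third is at most $38400\,r\eta^2\ln n/(\delta'\rho^2)$, which is at most $\delta'$ for large $K$. Thus
$$\mathbb Ef_{\rho/2}(\Pi)\le3\delta'. \tag{10}$$

**From the sample to the population.** Let $F_a(\Pi)$ be the probability that $\|\Pi(u-\tilde u)\|>\rho/2$, for independent $u,\tilde u$ drawn from $\mu(\cdot\,|A=a)$. Put $F=\sum_a\mu(a)F_a$. Let $\hat F_a$ be the corresponding fraction of the $n_a^2$ ordered sample pairs, so that $f_{\rho/2}=\sum_a(n_a/n)\hat F_a$.

We use the following standard bound (Vershynin, 2018, Section 8.3). For a class of sets of VC dimension $V\ge1$, the expected largest deviation between probabilities and empirical frequencies in $m$ independent draws is at most $K_0\sqrt{V/m}$.

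As $\Pi$ varies, the sets $\{u\in U:\|\Pi u\|>\rho/2\}$ are defined by quadratic forms in $r$ variables. Their VC dimension is at most $r(r+1)/2+1$. For $n_a\ge2$, the frequency over pairs of distinct indices is an average, over permutations, of frequencies computed from $\lfloor n_a/2\rfloor$ independent pairs. Including the diagonal changes it by at most $1/n_a$. Given the $A_i$, therefore,
$$\mathbb E\sup_\Pi|F_a-\hat F_a|\le K_1r/\sqrt{n_a},$$
and this also holds trivially when $n_a=1$. Moreover, $\mathbb E\sum_a|\mu(a)-n_a/n|\le\sqrt{N/n}$. Together with (9) and (10), these bounds give, for large $K$,
$$\mathbb EF(\Pi)\le3\delta'+(1+K_1r)\eta^2\le4\delta'.$$

**The coupling.** Draw $(A,Z,Y)$ from its common law. Given these, draw $u$ according to $P^{new}$ and $u'$ according to $P^{\mathcal T}$. Then $X=Z+u$ and $X'=Z+u'$ form a coupling as in Definition 1, with $X-X'\in U$.

Draw $\tilde u$ from $\mu(\cdot\,|A)$, independently of the rest given $A$. If $\|\Pi(X-X')\|>\rho$, then $\|\Pi(u-\tilde u)\|>\rho/2$ or $\|\Pi(u'-\tilde u)\|>\rho/2$. Since $P^{new}\le2\beta\mu$ and $P^{\mathcal T}\le2\mu$, these two events have probabilities at most $2\beta F$ and $2F$. As $\beta\ge1$,
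$$\mathbb E\Delta_\rho(\Pi)\le4\beta\,\mathbb EF(\Pi)\le16\beta\delta'=\delta.\qquad∎$$

**Proof of Corollary 1.** Take any coupling in Definition 1. If $\|\Pi X-\Pi X'\|\le\rho$, the two losses differ by at most $\Lambda\rho$. Otherwise they differ by at most one. Taking expectations and then the infimum proves (i). The same argument proves (ii), because the simplex has $\ell_1$ diameter two and $\mathbb E^{new}\phi(\Pi X)=H\alpha$. ∎

## S3. Proof of Theorem 3

**Construction.** Let $M=\lfloor r/(8\delta)\rfloor$, so that $M\ge r$ and $8\delta\le r/M\le16\delta$. Take
$$t=\Big\lfloor\min\Big\{\frac1{16\rho^2},\frac{\log_2N}2\Big\}\Big\rfloor\ \text{ for (a)},\qquad t=\Big\lfloor\frac1{16\rho^2}\Big\rfloor\ \text{ for (b)}.$$
In both cases $t\ge3$ and $Mt\le D$. It suffices to prove $k>Mt/160$, so suppose that $k\le Mt/160$.

Fix orthonormal vectors $e_{j,l}$ for $j\le M$ and $l\le t$, arranged in $M$ blocks. Choose an $r$-element set $S\subseteq\{1,\dots,M\}$ and an index $i\le t$, uniformly and independently. In both domains let
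$$X=t^{-1/2}\sum_lz_le_{j,l},$$
where $j$ is uniform and $z\in\{\pm1\}^t$ is drawn as follows.

- For (a), $z$ is uniform.
- For (b), the problem includes, for each block, a list of $J=\lfloor N/(2M)\rfloor$ independent uniform strings. We draw a uniform entry of the list of block $j$ and replace its $i$-th sign by a fresh fair sign.

The source label is $\prod_lz_l$. The target label is $z_i$ if $j\in S$, and $\prod_lz_l$ otherwise.

Given $j$ and the signs other than $z_i$, the label is uniform in both domains. Hence $\beta=1$, and A1 holds with changing subspace $\operatorname{span}\{e_{j,i}:j\in S\}$. The pair $(W^\top X,Y)$ takes at most $M2^t\le N$ values in (a), and at most $2MJ\le N$ values in (b). So A2 holds with $\eta=0$.

**A lower bound on the mismatch.** For a vector $w$, let $\hat\jmath(w)$ be its block of largest norm, with ties broken by a fixed rule. Call $X$ *good* if
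$$\|(I-\Pi)X\|\le\frac14\qquad\text{and}\qquad|\langle e_{j,i},(I-\Pi)X\rangle|\le\frac1{2\sqrt t},$$
and *bad* otherwise. Recall that $\rho\le\min\{1/8,1/(4\sqrt t)\}$. If $X$ is good, every $w$ within distance $\rho$ of $\Pi X$ therefore has $\hat\jmath(w)=j$ and $\operatorname{sign}\langle e_{j,i},w\rangle=z_i$.

Consider any coupling $(X,X',Y)$ as in Definition 1. Suppose that $X$ is good, $j\in S$, $z_i\ne Y$ and $\|\Pi X-\Pi X'\|\le\rho$. Then $\hat\jmath(\Pi X')=j\in S$, and coordinate $(j,i)$ of $\Pi X'$ has sign $-Y$. By the definition of the target label, this is impossible if $X'$ is good. Since $X$ and $X'$ have the same marginal,
$$\Delta_\rho(\Pi)\ge\Pr\Big(j\in S,\ z_i\ne\prod_lz_l\Big)-\Pr(j\in S,\ X\text{ bad})-\Pr(\hat\jmath(\Pi X)\in S,\ X\text{ bad}), \tag{11}$$
where $X$ is a fresh draw from that marginal.

**Part (a).** The observed data are independent of $(S,i)$. Hence $S$, $i$, $\Pi$ and $X$ are mutually independent. By Markov's inequality and averaging over $i$,
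$$\Pr(X\text{ bad})\le(16+4)\,\mathbb E\|(I-\Pi)X\|^2\le20\,\mathbb E\min\Big\{1,\frac{k(\Pi)}{Mt}\Big\}.$$
The last step uses $\|X\|=1$ and $\mathbb EXX^\top\preceq I/(Mt)$. Each block belongs to $S$ with probability $r/M$. The right side of (11) therefore has mean at least
$$\frac rM\Big(\frac12-40\,\mathbb E\min\Big\{1,\frac{k(\Pi)}{Mt}\Big\}\Big). \tag{12}$$
Since $k\le Mt/160$, this is at least $r/(4M)\ge2\delta$. That contradicts $\mathbb E\Delta_\rho\le\delta$.

**Part (b).** We use a collision argument, as in Ben-David & Urner (2012). The $2n$ observations and the fresh point use distinct list entries, except with probability
$$p\le\frac{n(2n+1)}{MJ}\le\frac{12n^2}N<\frac\delta{43}.$$
When the entries are distinct, the strings are independent and uniform. The law of $(S,i,\Pi,X)$ is therefore within total variation $p$ of its law in the construction with uniform $z$ and the same $t$. The derivation of (12) applies to that construction.

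Passing between the two laws changes each probability in (11), and the expectation in (12), by at most $p$. Hence $\mathbb E\Delta_\rho\ge2\delta-43p>\delta$, again a contradiction. ∎

## S4. Proof of Theorem 4

By Gaussian concentration, all $\|g_j\|\le2$ except with probability $Me^{-D/2}\le e^{-D/4}$. On this event $\|z_j\|\le3/4$ for all $j$.

**One projection.** Fix a projection $\Pi$ of rank $d\ge D/2$. The density of $\Pi g_i$ is at most $(D/2\pi)^{d/2}$, and a $d$-dimensional ball of radius $\theta$ has volume at most $(2\pi e\theta^2/d)^{d/2}$. Conditioning on $g_j$, we obtain for $i\ne j$
$$\Pr\big(\|\Pi(z_i-z_j)\|\le\gamma/20\big)\le(2e/400)^{D/4}\le e^{-D}.$$
Disjoint pairs are independent. The probability that some $s$ disjoint pairs are all this close is at most $M^{2s}e^{-sD}\le e^{-sD/2}$.

**All projections.** Let $q\le D/2$. By the volume argument, the $D\times q$ matrices with orthonormal columns have a $(\gamma/160)$-net in operator norm of size at most $(480/\gamma)^{Dq}$. Replacing a basis of the removed subspace by its nearest net point changes each projected distance between centers by at most $\gamma/40$.

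Put $s_q=\lceil2q\ln(480/\gamma)\rceil+2$, and take a union bound over the net and over $q$. The additional failure probability is at most $(D/2+1)e^{-D}\le e^{-D/4}$. Outside the failure events, no projection with $k(\Pi)=q\le D/2$ has $s_q$ disjoint pairs of centers within distance $\gamma/40$.

For such a projection, take a maximal family of disjoint close pairs. It covers fewer than $2s_q$ centers, and the uncovered centers are pairwise more than $\gamma/40$ apart. Each covered center is within $\gamma/80$ of at most one uncovered center. Thus all but $4s_q$ projected centers are *isolated*, meaning that they are at distance at least $\gamma/80$ from every other projected center.

**Classification.** A2 holds with $N=M$, so Theorem 1 applies. Take a coupling as in Definition 1, and attach to $X$ its cluster. Suppose that this cluster has an isolated center and that $\|\Pi X-\Pi X'\|\le\rho$. After projection, the labeled points of this cluster are within $\rho+2\eta$ of $\Pi X'$. Those of every other cluster are at distance at least $\gamma/80-\rho-2\eta>\rho+2\eta$. The nearest neighbor rule therefore labels $X'$ correctly.

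Each cluster has mass at most $\beta/M$ under $P^{new}$. When $k(\Pi)\le D/2$, the target error is thus at most $\Delta_\rho(\Pi)+4\beta s_{k(\Pi)}/M$. By Markov's inequality, $\Pr(k(\Pi)>D/2)\le2k/D$. Taking expectations and using $k\ge1$ completes the proof. ∎
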